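# Optimal local complexity of a randomly perturbed Levenberg–Marquardt method under Hölderian local error bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let a system of nonlinear equations satisfy a Hölderian local error bound of order $\gamma$, and let its Jacobian be Hölderian continuous of order $v$. The superlinear theory of the inexact Levenberg–Marquardt method needs $\gamma(1+v)>1$, which excludes every isolated singular solution. We treat the remaining range $\gamma(1+v)\le1$. An inexact Levenberg–Marquardt method with random perturbation vectors, correction steps and an acceptance test converges locally with probability one. It comes within distance $\varepsilon$ of the solution set after $O(\varepsilon^{-\rho})$ evaluations in expectation, or $O(\log(1/\varepsilon))$ if $\rho=0$, where
$$\rho=(\kappa-\beta)\Big(\frac1{\gamma(1+v)}-1\Big).$$
Here $\kappa$ is the nullity of the Jacobian and $\beta$ is a lower dimension of the solution set. A version that knows none of the parameters loses a factor $\log^2(1/\varepsilon)$. For integer $\beta<\kappa$, no deterministic or randomized method has a better order on this class. For $\beta=0$, the lower bound persists for injective, Hölder stable systems with one extra equation. If $\gamma(1+v)<1$, it also persists, with a smaller positive exponent, for Hölder stable square systems in two or more unknowns.

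*2020 Mathematics Subject Classification.* 65H10, 65K05, 65Y20, 90C30.

*Key words and phrases.* Nonlinear equations, inexact Levenberg–Marquardt method, Hölderian local error bound, singular solution, oracle complexity.

## 1. Introduction

We are concerned with the equations
$$F(x)=0,\tag{1}$$
where $F:\mathbb R^n\to\mathbb R^m$ has a continuous Jacobian $J$ and a nonempty solution set $X^*$. Norms are Euclidean, and $B(x,r)$ is a closed ball.

At an iterate $x_k$, the inexact Levenberg–Marquardt (LM) method takes a step $d_k$ with
$$(J_k^TJ_k+\lambda_kI)d_k=-J_k^TF_k+p_k,\tag{2}$$
where $F_k=F(x_k)$, $J_k=J(x_k)$, $\lambda_k>0$, and $p_k$ is a perturbation vector. Yamashita and Fukushima [18] showed that a local error bound can replace nonsingularity in the proof of quadratic convergence when $p_k=0$. Nonzero perturbations were treated in [5, 8]. Later work uses a weaker condition.

**Definition 1.1.** $F$ satisfies a *Hölderian local error bound* of order $\gamma\in(0,1]$ at $x^*\in X^*$ if there are $b,c>0$ with
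$$c\operatorname{dist}(x,X^*)\le\|F(x)\|^\gamma,\qquad x\in B(x^*,b).\tag{3}$$
It is *Hölder stable* of order $\gamma$ at $x^*$ if the stronger inequality
$$c\|x-x'\|\le\|F(x)-F(x')\|^\gamma,\qquad x,x'\in B(x^*,b),\tag{4}$$
holds.

Condition (4) is common in inverse problems [6, 10].

Suppose that $J$ is Hölderian continuous of order $v\in(0,1]$. For $\lambda_k=\|F_k\|^\alpha$ and $\|p_k\|=\|F_k\|^{\alpha+\theta}$, Wang and Fan [17] derived a convergence order as a function of $\gamma,v,\alpha,\theta$. Related results are in [1, 16]. The order in [17] never exceeds $\gamma(1+v)$, so it gives no convergence when $\gamma(1+v)\le1$. Yet this inequality holds at every isolated singular solution [1, Proposition 1]. The Powell singular function, the usual example for (3), has $\gamma=1/2$ and $v=1$.

The results we know in this range assume more, such as a Łojasiewicz gradient inequality [1, 2], 2-regularity [11], or polynomial structure [12]. We ask what can be achieved from (3) and the continuity of $J$ alone, by any method. The answer is summarized below, with $\rho$ as in the abstract.

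| Range | Evaluations to reach distance $\varepsilon$ | Status |
|---|---|---|
| $\gamma(1+v)>1$ | $O(\log\log(1/\varepsilon))$ | known superlinear range |
| $\gamma(1+v)=1$ | $O(\log(1/\varepsilon))$ | optimal for integer $\beta<\kappa$ |
| $\gamma(1+v)<1$, $\beta<\kappa$ | $O(\varepsilon^{-\rho})$ | optimal for integer $\beta$ |

Thus the restriction $\gamma(1+v)>1$ is necessary for any guarantee of superlinear convergence. In the rest of the range, the optimal rate is attained by an inexact LM method with $\theta=\gamma$. The perturbation is essential here, since the exact method can stall arbitrarily close to a solution. Spurious stationary points are not the only obstruction: for $\gamma(1+v)<1$, no method can guarantee linear convergence even for Hölder stable homeomorphisms of the plane.

Several ideas are taken from earlier work. An exponent of the form dimension times the difference of two reciprocal orders appears in global optimization as the near-optimality dimension [4, 14]. Hidden bumps are a classical source of lower bounds [15], and nested ones are used in [13]. Hidden paths go back to [3, 9]. Reusing one LM matrix for several steps follows the multi-step method [7]. Lower bounds for Gauss–Newton methods in another setting are given in [19]. The contributions here are the replacement of the dimension by $\kappa-\beta$, its attainment by LM steps without knowledge of $\kappa$ or $\beta$, the matching lower bound, and the lower bounds under (4).

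Section 2 gives the method and its convergence rate. Section 3 proves optimality under (3). Section 4 treats Hölder stable systems, and Section 5 concludes.

## 2. Convergence rate of inexact LM method with random perturbation

We write $s=1+v$ and $\kappa=\dim\ker J(x^*)$.

**Assumption 2.1.** There are $b\in(0,1)$, $c,c_1,L>0$ and $\beta\ge0$ such that:

(a) The error bound (3) holds.

(b) $\|J(x)-J(y)\|\le L\|x-y\|^v$ for $x,y\in B(x^*,b)$.

(c) If $z\in X^*\cap B(x^*,b/2)$ and $0<t\le r\le b/2$, then $X^*\cap B(z,r)$ contains at least $c_1(r/t)^\beta$ points at mutual distance at least $t$.

Part (c) always holds with $\beta=0$, so it is no restriction. If $X^*$ is a $C^1$ manifold near $x^*$, we may take $\beta$ to be its dimension. We have $\beta\le\kappa$, because the implicit function theorem places $X^*$ locally in a $C^1$ manifold of dimension $\kappa$. Part (b) gives
$$\|F(y)-F(x)-J(x)(y-x)\|\le L\|y-x\|^s,\qquad x,y\in B(x^*,b).\tag{5}$$

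**Algorithm 2.2.** Start from $x_0$ with $\|F_0\|<1$. While $\delta_k:=\|F_k\|>0$, choose $\lambda_k,r_k,l_k$ and a finite set $M_k$ by one of the rules below, and perform these steps.

1. Draw $\xi_k$ uniformly from $B(0,1)$. Solve (2) with $p_k=\lambda_kr_k\xi_k$, and put $y_1=x_k+d_k$.
2. For $i=1,\dots,l_k-1$, put $y_{i+1}=y_i-(J_k^TJ_k+\lambda_kI)^{-1}J_k^TF(y_i)$.
3. At $y=y_{l_k}$, form the candidates $y-(J(y)^TJ(y)+\mu I)^{-1}J(y)^TF(y)$ for $\mu\in M_k$.
4. Let $x_{k+1}$ be the first candidate $x$ with $\|F(x)\|\le\delta_k/2$ and $\|x-x_k\|\le(\log_2\delta_k)^{-2}$. If there is none, let $x_{k+1}=x_k$.

*Rule I.* Fix $0<\alpha<2\gamma v/3$ and $K\ge8/c$. Take
$$\lambda_k=\delta_k^\alpha,\qquad r_k=K\delta_k^\gamma,\qquad l_k=\lfloor1/\alpha\rfloor+1,\qquad M_k=\{\delta_k^{2v/s}\}.$$

*Rule II.* Take $l_k=\lceil\log_2(1/\delta_k)\rceil$, $\lambda_k=1/l_k$ and $M_k=\{2^{-i}:0\le i\le l_k\}$. Draw $r_k$ uniformly from $M_k$.

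All draws are independent. Under Rule I, $\|p_k\|\le K\|F_k\|^{\alpha+\gamma}$. Rule II uses no problem parameters.

An *evaluation* is the computation of $F$ and $J$ at one point. Iteration $k$ uses $l_k+|M_k|$ evaluations. Let $T(\varepsilon)$ be the number of evaluations after which the current iterate is, and remains, within distance $\varepsilon$ of $X^*$.

We first analyze Step 3, by the comparison argument of [18].

**Lemma 2.3.** Under Assumption 2.1(b), there is $\eta_0\in(0,1]$ such that the following holds for all sufficiently small $w>0$. Let $y\in B(x^*,b/2)$, $\operatorname{dist}(y,X^*)\le\eta_0w$ and $w^{2v}/2\le\mu\le w^{2v}$. Then the exact LM step $d$ at $y$ with parameter $\mu$ satisfies
$$\|d\|\le w,\qquad\|F(y+d)\|\le w^s/2.$$

*Proof.* Let $t=\operatorname{dist}(y,X^*)$. The step $d$ minimizes the left side of (6). Comparing it with the step to a nearest solution and using (5), we get
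$$\|F(y)+J(y)d\|^2+\mu\|d\|^2\le L^2t^{2s}+\mu t^2.\tag{6}$$
Hence $\|F(y)+J(y)d\|\le(L+1)\eta_0w^s$ and $\|d\|\le(2L+1)\eta_0w$. Apply (5) again and take $\eta_0$ small. ∎

With $\mu=\|F(y)\|^{2\gamma v}$, inequalities (3), (5) and (6) give $\|d\|=O(\|F(y)\|^\gamma)$ and $\|F(y+d)\|=O(\|F(y)\|^{\gamma s})$. This is the superlinear convergence in the range $\gamma s>1$.

When $\gamma s\le1$, a residual $\delta$ locates a solution only to within about $\delta^\gamma$, whereas Lemma 2.3 needs a point within about $\delta^{1/s}$. The next lemma shows that Steps 1 and 2 search for such a point as if the dimension were $\kappa-\beta$.

**Lemma 2.4.** Under Assumption 2.1(b),(c), there are $b_1\in(0,b/4]$ and $\bar\lambda,C_0,c_0>0$ with the following property. Perform Steps 1 and 2 at $x\in B(x^*,b_1)$ with parameters $\lambda,r,l$. Suppose that
$$\lambda\le\bar\lambda,\quad l\lambda\le2,\quad 8\operatorname{dist}(x,X^*)\le r\le\frac b4,\quad Lr^v\le\lambda^{3/2},\quad(C_0\lambda)^lr\le t\le\frac r{160}.\tag{7}$$
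Then, with probability at least $c_0(t/r)^{\kappa-\beta}$, the point $y_l$ is within $9t$ of $X^*\cap B(x,r/4)$.

*Proof.* Choose $b_1$ and $\sigma\in(0,1]$ so that, throughout $B(x^*,b_1)$, at least $n-\kappa$ singular values of the Jacobian are at least $\sigma$. Put $C_0=6\cdot4^n/\sigma^2$. Choose $\bar\lambda\le1/C_0$ so that $\bar\lambda\|J(\cdot)\|^2\le1$ on that ball. Write
$$J=J(x),\qquad A=\lambda(J^TJ+\lambda I)^{-1},\qquad H=\lambda^{-1}AJ^T.$$
Then $I-HJ=A$, $\|A\|\le1$ and $\|H\|\le1/(2\sqrt\lambda)$.

*The recursion.* Fix $z\in X^*\cap B(x,r/4)$. Step 1 gives $y_1-z=A(r\xi-u)$, where
$$u=z-x+\lambda^{-1}J^T\big(F(x)+J(z-x)\big).$$
By (5) and (7), $\|u\|\le r/2$. Put $e_0=r\xi-u$, and $e_i=y_i-z$ for $i\ge1$. Then $e_0$ is uniformly distributed on a ball of radius $r$ that contains $B(0,r/2)$, and
$$e_{i+1}=Ae_i+g_i(e_i),\tag{8}$$
where $g_0=0$ and $g_i(e)=-H(F(z+e)-Je)$ for $i\ge1$. Each $g_i$ vanishes at $0$. On $B(0,r)$ it has Lipschitz constant at most $L(5r/4)^v/(2\sqrt\lambda)\le\lambda$.

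*A spectral gap.* Let $a_0=3\lambda/\sigma^2$. One of the intervals $(4^ja_0,4^{j+1}a_0)$, $0\le j\le n$, contains no eigenvalue of $A$. Write it as $(a/2,2a)$. Then $6\lambda\le a\le C_0\lambda\le1$.

Let $E^-$ and $E^+$ be the spectral subspaces of $A$ below and above this interval, with orthogonal projections $P^-$ and $P^+$. At least $n-\kappa$ eigenvalues are at most $\lambda/\sigma^2$. Hence $\dim E^+\le\kappa$.

*Rapidly convergent orbits.* We use the Lyapunov–Perron construction. Give sequences $e=(e_i)_{i\ge0}$ the norm $\sup_ia^{-i}\|e_i\|$. For $e^-\in E^-$ with $\|e^-\|\le r/8$, consider on the ball of radius $r/4$ the map
$$(\mathcal Te)_i=A^ie^-+\sum_{j<i}A^{i-1-j}P^-g_j(e_j)-\sum_{j\ge i}A^{i-1-j}P^+g_j(e_j).$$
The two sums have Lipschitz constants at most $2\lambda/a$ and $\lambda/a$. So $\mathcal T$ is a $\frac12$-contraction of this ball into itself. Its fixed point $e^*$ depends continuously on $e^-$, solves (8), and satisfies
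$$P^-e_0^*=e^-,\qquad\|e_i^*\|\le a^ir/4.$$

*Nearby orbits.* Suppose that $e_0=e_0^*+h$ with $h\in E^+$ and $\|h\|\le t$. By induction on $i\le l$, the orbit stays in $B(0,r)$ and
$$\|e_i-e_i^*\|\le(1+\lambda)^it\le8t.$$
Therefore $\|y_l-z\|\le9t$. These starting values $e_0$ lie in $B(0,r/2)$. Over each $e^-$ they form a ball of radius $t$ in $E^+$. Fubini's theorem gives
$$\mathbb P(\|y_l-z\|\le9t)\ge c_2(t/r)^{\dim E^+}\ge c_2(t/r)^\kappa,\tag{9}$$
where $c_2>0$ depends only on $n$.

Finally, let $\bar x$ be a solution nearest to $x$. By Assumption 2.1(c), the ball $B(\bar x,r/8)\subset B(x,r/4)$ contains at least $c_1(r/(152t))^\beta$ solutions at mutual distance at least $19t$. Their events in (9) are disjoint, so the probabilities add. ∎

**Theorem 2.5.** Let Assumption 2.1 hold with $\gamma s\le1$, and put
$$\rho=(\kappa-\beta)\Big(\frac1{\gamma s}-1\Big).\tag{10}$$
For every $x_0$ in a neighbourhood of $x^*$, Algorithm 2.2 converges to a solution with probability one under either rule. Under Rule I,
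$$\mathbb E\,T(\varepsilon)\le\begin{cases}C\varepsilon^{-\rho},&\rho>0,\\ C\log(1/\varepsilon),&\rho=0,\end{cases}\qquad0<\varepsilon\le\tfrac12,\tag{11}$$
with $C$ independent of $x_0$ and $\varepsilon$. Under Rule II, the same bounds hold with an additional factor $\log^2(1/\varepsilon)$.

*Proof.* Each accepted step at least halves the residual. The total length of all steps is therefore at most
$$\sum_{i\ge0}\big(\log_2(1/\delta_0)+i\big)^{-2},$$
which tends to zero with $\delta_0$. For $x_0$ near $x^*$, the iterates thus stay in $B(x^*,b_1)$ and converge. All residuals $\delta=\delta_k$ are as small as we need below.

Call the radius $r=r_k$ *good* if
$$8\delta^\gamma/c\le r\le\max\{K,16/c\}\,\delta^\gamma,$$
where $K=0$ for Rule II. The radius is always good under Rule I. Under Rule II it is good with probability at least $1/(l_k+1)$.

Let $r$ be good, and put
$$w=\delta^{1/s},\qquad\eta=\min\{\eta_0,9/(20c)\},\qquad t=\eta w/9.$$
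We check (7). Since $w\le\delta^\gamma$, we have $t\le r/160$. For small $\delta$, both rules give $\lambda\le\bar\lambda$, $l\lambda\le2$, $r\le b/4$ and $(C_0\lambda)^l\le\delta\le t$. They also give $Lr^v\le\lambda^{3/2}$; under Rule I this follows from $3\alpha/2<\gamma v$.

By Lemma 2.4, with probability at least a constant times
$$\delta^{(\kappa-\beta)(1/s-\gamma)}=\delta^{\gamma\rho},$$
the point $y_l$ is within $\eta w$ of $X^*\cap B(x_k,r/4)$. Since $\delta\le w^{2v}\le1$, the set $M_k$ meets $[w^{2v}/2,w^{2v}]$. Lemma 2.3 then supplies a candidate with residual at most $\delta/2$, at distance $O(\delta^\gamma)$ from $x_k$. So a step is accepted.

It follows that the expected number of evaluations spent at an iterate with residual $\delta$ is $O(\delta^{-\gamma\rho})$ under Rule I, and $O(\delta^{-\gamma\rho}\log^2(1/\delta))$ under Rule II. In particular, $\delta_k\to0$ with probability one.

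Each interval $(2^{-i-1},2^{-i}]$ contains the residual of at most one distinct iterate. Once $\delta_k\le(c\varepsilon)^{1/\gamma}$, all later iterates are within $\varepsilon$ of $X^*$, by (3). Summing over the intervals down to this level proves the bounds. ∎

## 3. Lower bound under Hölderian local error bound

We now allow arbitrary methods. A *method* receives $x_0$ and a random seed, and evaluates $F$ at adaptively chosen points. An evaluation may return all derivatives that exist at the point. After the $N$th evaluation, the method names a current iterate $\hat x_N$. Its rules need only be measurable, and they may use all constants of the problem class. The cost $T(\varepsilon)$ is defined as before.

**Definition 3.1.** A class of systems *requires $\varepsilon^{-\tau}$ evaluations* if, for every method, it contains a system such that, for Lebesgue-almost every $x_0$,
$$\limsup_{\varepsilon\to0}\varepsilon^\tau\,\mathbb E\,T(\varepsilon)>0\qquad\text{and}\qquad\limsup_{\varepsilon\to0}\varepsilon^\tau T(\varepsilon)>0\ \text{ almost surely}.\tag{12}$$
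It *requires $\log(1/\varepsilon)$ evaluations* if, with the same quantifiers, $\liminf_{\varepsilon\to0}T(\varepsilon)/\log(1/\varepsilon)>0$ almost surely.

The system in this definition is fixed as $\varepsilon\to0$. Shrinking the neighbourhood of starting points therefore does not avoid the bound.

**Lemma 3.2.** Let $F$ be a random member of a class, independent of the seed. Suppose that for each $\eta>0$ there are $c_\eta>0$ and a deterministic sequence $\varepsilon_j\to0$ such that, for every method and every $x_0$,
$$\mathbb P\big(T(\varepsilon_j)\ge c_\eta\varepsilon_j^{-\tau}\big)\ge1-\eta\quad\text{for all large }j.$$
Then the class requires $\varepsilon^{-\tau}$ evaluations.

*Proof.* Fix the method and $x_0$. Let $\pi_{j,\eta}(F)$ be the conditional probability of the displayed event given $F$. The reverse Fatou lemma gives $\mathbb E\limsup_j\pi_{j,\eta}\ge1-\eta$. Hence $\sup_i\limsup_j\pi_{j,1/i}(F)=1$ for almost every $F$. For such $F$, the first part of (12) is immediate, and the second follows from the reverse Fatou lemma again. Fubini's theorem in $(F,x_0)$ finishes the proof. ∎

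We shall verify Hölderian continuity by the following criterion.

**Lemma 3.3.** Let $F$ be continuous on $\mathbb R^n$ and smooth except possibly at $z$. Suppose that for $x\ne z$ there are numbers $t(x)>0$, tending to $0$ as $x\to z$, with
$$\|F'(x)\|\le Ct(x)^v,\qquad\|F''(x)\|\le Ct(x)^{v-1}.\tag{13}$$
Then $F'(z)=0$, and $F'$ is Hölderian continuous of order $v$. Its constant depends only on $C$, $v$ and the dimensions.

*Proof.* Since $F'(x)\to0$ as $x\to z$, the mean value inequality gives $F'(z)=0$. Use the Frobenius norm, and put $V=\|F'\|^{1/v-1}F'$. Away from $z$, the derivative of $V$ is bounded by a constant times $\|F'\|^{1/v-1}\|F''\|$, which is bounded by (13). So $V$ is Lipschitz. Finally, $F'=\|V\|^{v-1}V$, and the map $V\mapsto\|V\|^{v-1}V$ is Hölderian of order $v$. ∎

**Theorem 3.4.** Let $\gamma s\le1$, and let $0\le\beta<\kappa\le n$ be integers. Consider the square systems in $n$ unknowns that satisfy Assumption 2.1 with suitable fixed constants, have nullity $\kappa$ at $x^*$, and have an affine solution set of dimension $\beta$. This class requires $\varepsilon^{-\rho}$ evaluations if $\gamma s<1$, and $\log(1/\varepsilon)$ evaluations if $\gamma s=1$.

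*Proof.* Put $q=\kappa-\beta$. Fix a smooth nondecreasing function $h_*$ that equals $0$ on $(-\infty,\frac12]$ and $1$ on $[1,\infty)$. Let $h=h_*^p$, where $p\ge2/(1-\gamma)$ is an integer. This power is needed only in Section 4.

*Construction.* Define
$$w_0=1,\qquad w_j=\tfrac1{32}w_{j-1}^{1/(\gamma s)}.\tag{14}$$
Let $z_0=0\in\mathbb R^q$, and draw $z_j$ uniformly from $B(z_{j-1},w_{j-1}/4)$. The ball $B_j=B(z_j,w_j)$ lies in the interior of $B(z_{j-1},w_{j-1}/2)$. These balls shrink to a point $z^*$, with $\|z^*-z_j\|\le w_j/2$. Put
$$h_j(u)=h(\|u-z_j\|/w_j),\qquad f=\sum_{j\ge1}w_j^sh_j,\qquad\sigma_j=\sum_{i>j}w_i^s.$$
Then $f=\sigma_0$ outside $B_1$, and
$$f=\sigma_j+w_j^sh_j\quad\text{on }B_j\setminus B_{j+1},\qquad j\ge1.\tag{15}$$
Lemma 3.3 applies, with $t=w_j$ on this set and $t=1$ outside $B_1$. On $B_{j-1}\setminus B_j$ we have $f\ge w_j^s$, so
$$\|u-z^*\|\le2w_{j-1}\le64f(u)^\gamma.\tag{16}$$

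For $x=(u,u',u'')\in\mathbb R^q\times\mathbb R^\beta\times\mathbb R^{n-\kappa}$, set
$$F(x)=(f(u),0,u'')\in\mathbb R\times\mathbb R^{\kappa-1}\times\mathbb R^{n-\kappa}.$$
Its solution set is $\{z^*\}\times\mathbb R^\beta\times\{0\}$. It satisfies Assumption 2.1 with $b=\frac12$, $c=\frac1{65}$ and deterministic $L,c_1$. The nullity at a solution is $\kappa$.

Fix a method, its seed and $x_0$. Say that a point *hits* $B_j$ if its $u$-component lies in $B_j$. Let $F^{(j)}$ be obtained from $F$ by replacing $h_i$ with $1$ for all $i\ge j$. This map depends only on $z_1,\dots,z_{j-1}$. The runs on $F$ and $F^{(j)}$ choose the same points, up to and including the first evaluation point that hits $B_j$.

*The case $\gamma s<1$.* For small $\eta>0$, put
$$\varepsilon_j=\eta w_{j-1},\qquad N_j=\lfloor(\varepsilon_j/w_j)^q\rfloor.$$
Condition on $z_1,\dots,z_{j-1}$, which fixes the run on $F^{(j)}$. The probability that one of its first $N_j$ evaluation points hits $B_j$ is at most
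$$N_j(4w_j/w_{j-1})^q\le(4\eta)^q.$$
For large $j$ we have $w_j\le\varepsilon_j$. The iterate $\hat x_{N_j}$ of this run can then be within $\varepsilon_j$ of $X^*$ only if its $u$-component is within $2\varepsilon_j$ of $z_j$. This has probability at most $(8\eta)^q$.

Outside these two events, $T(\varepsilon_j)>N_j$. By (14), $(\varepsilon_j/w_j)^q=c_\eta\varepsilon_j^{-\rho}$. Lemma 3.2 applies.

*The case $\gamma s=1$.* Now $w_j=32^{-j}$. List the first $N$ evaluation points, followed by $\hat x_N$. Suppose that $\operatorname{dist}(\hat x_N,X^*)\le w_N/2$. Then $\hat x_N$ hits $B_N$. If $n_j$ is the position of the first listed point that hits $B_j$, we have
$$1\le n_1\le\dots\le n_N\le N+1.$$
There are at most $4^N$ such sequences.

A given sequence can occur only if, for every $j\le N$, the $n_j$th listed point of the run on $F^{(j)}$ hits $B_j$. The $j$th of these events depends only on $z_1,\dots,z_j$. Its probability given $z_1,\dots,z_{j-1}$ is at most $1/8$. Hence
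$$\mathbb P\big(\operatorname{dist}(\hat x_N,X^*)\le32^{-N}/2\big)\le2^{-N}.$$
The Borel–Cantelli lemma and Fubini's theorem give the claim. ∎

In these examples, $J^TF$ vanishes wherever $u''=0$ and $f$ is locally constant. Such points accumulate at $x^*$. The exact LM method stops there for every choice of $\lambda_k>0$.

The same exponent governs higher smoothness, provided that only evaluations are counted.

**Corollary 3.5.** Replace Assumption 2.1(b) by Hölderian continuity of order $v$ of the $k$th derivative, where $k\ge2$. Let evaluations return all derivatives up to order $k$. Put $s=k+v$, and suppose that $\gamma s\le1$. Then a method that knows the constants attains (11), with $\rho$ given by (10), and Theorem 3.4 holds with this $s$.

*Proof.* The Jacobian is now Lipschitz, so Lemma 2.4 applies with Hölder order one. Use $\lambda_k,r_k,l_k$ from Rule I with $\alpha<2\gamma/3$. In Step 3, take a global minimizer of the norm of the Taylor polynomial of degree $k$ at $y$, over $B(y,\eta\delta^{1/s})$. If this ball contains a solution, the new residual is $O(\eta^s\delta)$, which is at most $\delta/2$ for small $\eta$. The proof of Theorem 2.5 now applies.

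For the lower bound, the $i$th derivative of $f$ in (15) is $O(w_j^{s-i})$. All derivatives up to order $k$ therefore extend by zero at $z^*$. Apply Lemma 3.3 to the derivative of order $k-1$. The rest of the proof is unchanged. ∎

## 4. Lower bounds under Hölder stability

We return to $s=1+v$. One might expect (4) to permit faster methods, since it controls the solution for every attainable nearby right-hand side. With one extra equation, it does not.

**Theorem 4.1.** Let $\gamma s\le1$ and $1\le\kappa\le n$. Consider the injective maps $F:\mathbb R^n\to\mathbb R^{n+1}$ that satisfy (4) and Assumption 2.1(b) with suitable fixed constants, and have nullity $\kappa$ at the solution. This class requires $\varepsilon^{-\kappa(1/(\gamma s)-1)}$ evaluations if $\gamma s<1$, and $\log(1/\varepsilon)$ evaluations if $\gamma s=1$.

*Proof.* Use the construction of Theorem 3.4 with $q=\kappa$. Define $Z:[0,\sigma_0]\to\mathbb R^q$ by $Z(\sigma_j)=z_j$, $Z(0)=z^*$ and affine interpolation. On $[\sigma_j,\sigma_{j-1}]$,
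$$\|Z'(t)\|\le w_{j-1}/(4w_j^s)\le16t^{\gamma-1}.$$
So $Z$ is Hölderian of order $\gamma$. Put
$$Q(u)=f(u)^{1-\gamma}\big(u-Z(f(u))\big),\qquad F(u,u'')=(Q(u),f(u),u'').$$

*Stability.* By (16) and the Hölder continuity of $Z$, we have $\|Q\|\le Cf$ on $B_0$. Moreover,
$$u=Z(f)+f^{\gamma-1}Q,$$
where the last term is read as zero at $z^*$. Thus $F$ is injective. On the convex cone $\{\|Q\|\le Cf\}$, the function $f^{\gamma-1}Q$ is positively homogeneous of degree $\gamma$ and smooth away from the vertex. It is therefore Hölderian of order $\gamma$. This proves (4).

*Smoothness.* On $B_j\setminus B_{j+1}$, put $\zeta=(u-z_j)/w_j$ and $\eta_j=\sigma_j/w_j^s\in(0,1]$. By (15),
$$Q=w_j^{s(1-\gamma)}(h_j+\eta_j)^{1-\gamma}\big(w_j\zeta+(z_j-z_{j-1})h_j\big).$$
The function $(a,e)\mapsto(a^p+e^p)^{1-\gamma}$ is homogeneous of degree at least two. Its first two derivatives are thus bounded on $[0,1]^2\setminus\{0\}$. Since $h=h_*^p$, the factor $(h_j+\eta_j)^{1-\gamma}$ has uniformly bounded derivatives up to order two in $\zeta$.

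Also $w_j^{s(1-\gamma)}w_{j-1}\le32w_j^s$. Hence $Q$ satisfies (13) with $t=w_j$. Outside $B_1$ it is linear, so Lemma 3.3 applies.

Finally, outside $B_j$ we have $f\ge\sigma_{j-1}$, so $F$ depends there only on $z_1,\dots,z_{j-1}$. The probability estimates of Theorem 3.4 carry over. ∎

For square systems, we hide a path leading to the solution.

**Lemma 4.2.** For each integer $N\ge4$, there is a random smooth diffeomorphism $\Phi$ of $\mathbb R^2$ with the following properties. The constant $C$ is absolute.

(i) $\Phi$ is the identity outside a random compact set $W$ in the interior of $B(0,4)$.

(ii) $\|\Phi'\|,\ \|(\Phi^{-1})'\|\le CN^3$ and $\|\Phi''\|\le CN^6$.

(iii) $\Phi^{-1}(y)=y+(1,g_{N-1})\in W$ for $\|y\|\le1/(2N)$, where $g_{N-1}$ is uniform on $[-1,1]$.

(iv) Let a deterministic method make $M\le N-3$ evaluations of $\Phi$. There is a simulated run, independent of $g_{N-1}$, such that the following holds with probability at least $1-2M/N$: it equals the true run, and its $i$th point $y$ satisfies $y_1<(i+1)/N$ or $y\notin W$, for every $i\le M$.

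*Proof.* Let $g_1=0$, and let $g_2,\dots,g_{N-1}$ be independent and uniform on $[-1,1]$. Put
$$g(t)=\sum_{i=1}^{N-2}(g_{i+1}-g_i)\,h(Nt-i).$$
Choose a smooth $\psi:\mathbb R\to[0,1]$ supported in $[-3,3]$, with $\psi=1$ on $[0,2]$ and $\psi'\le\frac12$. Define
$$S(y)=(y_1,\ y_2-g(y_1)),\qquad P(y)=\big(y_1-(1-h(N|y_2|))\psi(y_1),\ y_2\big),$$
and $\Phi=S^{-1}\circ P\circ S$. Since $\partial_1P_1\ge\frac12$, all these maps are diffeomorphisms. Property (i) holds with
$$W=\{y:|y_1|\le3,\ |y_2-g(y_1)|\le1/N\}.$$

The first derivatives of $S^{\pm1}$ and $P^{\pm1}$ are $O(N)$. The second derivatives of $S^{\pm1}$ and $P$ are $O(N^2)$. The chain rule gives (ii). If $\|y\|\le1/(2N)$, then $S(y)=y$, $P^{-1}(y)=y+(1,0)$ and $g(y_1+1)=g_{N-1}$. This gives (iii).

For (iv), answer the $i$th evaluation truthfully if $y_1<(i+1)/N$. Otherwise answer as if $\Phi$ were the identity. The map $P$ never increases $y_1$, so the first $i$ answers depend only on $g_1,\dots,g_{i+1}$. In particular, the whole simulated run is independent of $g_{N-1}$.

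The $i$th point depends only on $g_1,\dots,g_i$. If $y_1\ge(i+1)/N$, then $g(y_1)$ is a convex combination of at most two of the remaining variables. One weight is at least $\frac12$, so the conditional density of $g(y_1)$ is at most one. The conditional probability that $y\in W$ is thus at most $2/N$. Unless this happens for some $i$, all answers are correct. ∎

**Theorem 4.3.** Let $\gamma s<1$ and $n\ge2$. Consider the homeomorphisms $F$ of $\mathbb R^n$ that satisfy (4) and Assumption 2.1(b) with suitable fixed constants, and for which $x^*$ is the only stationary point of $\|F\|^2$. This class requires $\varepsilon^{-\tau}$ evaluations, where
$$\tau=\frac{1/\gamma-s}{3(s+1)}\ge\frac16\Big(\frac1{\gamma s}-1\Big).$$

*Proof.* It suffices to treat $n=2$, since we may append the equations $x_i=0$ for $i\ge3$.

*Construction.* Choose $R_0<1$ with $R_0^{-\tau}\ge4$, and put
$$N_j=\lfloor R_j^{-\tau}\rfloor,\qquad R_{j+1}=\frac{R_j}{32N_j},\qquad t_j=R_j^{1+3\tau},\qquad a_j=R_j^{1/\gamma-1-3\tau}=R_j^{v+3s\tau}.$$
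These numbers satisfy
$$a_jR_j=t_j^s,\qquad N_j^3\le R_j/t_j,\qquad a_j\ge N_j^3R_j^{1/\gamma-1},\qquad a_j\le(32R_{j+1})^v,\tag{17}$$
and $\sum_{i\ge j}a_i=O(a_j)$.

Take independent maps $\Phi^{(j)}$ from Lemma 4.2 with $N=N_j$, and set $\Phi_j(y)=(R_j/8)\Phi^{(j)}(8y/R_j)$. Then $\Phi_j$ is the identity outside $B(0,R_j/2)$. Put
$$\zeta_0=0,\qquad\zeta_{j+1}=\zeta_j+\Phi_j^{-1}(0),\qquad D_j=B(\zeta_j,R_j).$$
The balls $D_j$ are nested and shrink to a point $x^*$. Define $\Psi(x^*)=0$, let $\Psi$ be the identity outside $D_0$, and put
$$\Psi(x)=\Phi_j(x-\zeta_j)\quad\text{on }D_j\setminus D_{j+1}.$$
By (iii), $\Phi_j(x-\zeta_j)=x-\zeta_{j+1}$ on $B(\zeta_{j+1},2R_{j+1})$. The pieces therefore agree near their common boundaries. So $\Psi$ is a homeomorphism that maps $D_j$ onto $B(0,R_j)$, and it is a diffeomorphism away from $x^*$.

Finally, set
$$\varphi(y)=\sum_{j\ge0}a_j\,h(\|y\|/R_{j+1}),\qquad\Pi(y)=\varphi(y)y,\qquad F=\Pi\circ\Psi.$$
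The function $\varphi$ is positive for $y\ne0$ and nondecreasing in $\|y\|$. Hence $F$ is a homeomorphism whose Jacobian is nonsingular away from $x^*$. In particular, $\|F\|^2$ has no other stationary point.

*Smoothness.* Let $y=\Psi(x)$. The function $\varphi$ is a constant of size $O(a_j)$ on $R_{j+1}<\|y\|\le R_j/2$. For $j=0$, it is constant on all of $\|y\|>R_1$. On these sets, (ii) and (17) give
$$\|F'\|=O(a_jN_j^3)=O(t_j^v),\qquad\|F''\|=O(a_jN_j^6/R_j)=O(t_j^{v-1}).$$
If $R_j/2<\|y\|\le R_j$ with $j\ge1$, then $\Psi$ is locally a translation, and
$$\|F'\|=O(a_{j-1})=O(R_j^v),\qquad\|F''\|=O(R_j^{v-1}).$$
Lemma 3.3 gives Assumption 2.1(b).

*Stability.* Let $x,x'\in D_0$ be distinct, with images $y,y'$ under $\Psi$. Arrange that $\|y\|\le\|y'\|$, and choose $j$ with $R_{j+1}<\|y'\|\le R_j$. Then $\|x-x'\|\le2R_j$.

Put $\tilde y=\Phi_j(x-\zeta_j)$. If $\|y\|>R_{j+1}/2$, then $\tilde y=y$. Otherwise $\|\tilde y\|\le R_{j+1}<\|y'\|\le2\|y-y'\|$. In both cases $\|\tilde y-y'\|\le4\|y-y'\|$, and (ii) gives
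$$\|x-x'\|\le4CN_j^3\|y-y'\|.$$
On the other hand,
$$2\langle\Pi(y)-\Pi(y'),y-y'\rangle=(\varphi(y)+\varphi(y'))\|y-y'\|^2+(\varphi(y)-\varphi(y'))(\|y\|^2-\|y'\|^2)\ge a_j\|y-y'\|^2.$$
With (17), we obtain
$$\|F(x)-F(x')\|\ge\frac{R_j^{1/\gamma-1}}{8C}\|x-x'\|\ge c'\|x-x'\|^{1/\gamma}.$$
This is (4) with $b=R_0/2$.

*Cost.* Fix the method, its seed and $x_0$, and condition on $\Phi^{(0)},\dots,\Phi^{(j-1)}$. Use the coordinates $8(x-\zeta_j)/R_j$, and let $W$ and $g_i$ belong to $\Phi^{(j)}$.

Outside $W$, the map $F$ is determined by the conditioning. The later maps affect it only in $D_{j+1}$, which lies in $W\cap\{y_1>1-1/N_j\}$. Hence, for $i\le N_j-3$, the map $F$ on $\{y_1<(i+1)/N_j\}$ depends only on $g_1,\dots,g_{i+1}$. The simulation in the proof of (iv) therefore applies to $F$, with the answers of the identity replaced by those determined by the conditioning.

Take $M=\lfloor\eta N_j\rfloor$ and $\varepsilon_j=\eta R_j$, with $\eta$ small and $j$ large. The simulation fails with probability at most $2\eta$. Its iterate $\hat x_M$ is independent of the second coordinate of $\zeta_{j+1}$, which is uniform on an interval of length $R_j/4$. Since $\|x^*-\zeta_{j+1}\|\le R_{j+1}\le\varepsilon_j$, this iterate is within $\varepsilon_j$ of $x^*$ with probability at most $16\eta$.

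Thus $T(\varepsilon_j)\ge\eta N_j\ge c_\eta\varepsilon_j^{-\tau}$ with probability at least $1-18\eta$. Lemma 3.2 completes the proof. ∎

## 5. Conclusions

Under a Hölderian local error bound and a Hölderian continuous Jacobian, the product $\gamma(1+v)$ decides whether the best guaranteed local convergence is superlinear, linear or sublinear. In the sublinear range, the cost exponent is proportional to the excess of the nullity over the dimension of the solution set. For integer $\beta<\kappa$ and $\gamma(1+v)\le1$, the randomly perturbed LM method has the optimal order among all methods. Without knowledge of the parameters, it is optimal up to a factor $\log^2(1/\varepsilon)$.

These are local, worst-case results for fixed dimension. The constants may grow exponentially with $n$, and the hard systems are not analytic. For square Hölder stable systems with $\gamma(1+v)<1$ and $n\ge2$, Theorem 4.3 excludes linear convergence but does not determine the exponent. In the plane, Theorems 2.5 and 4.3 place it between $\frac16$ and $2$ times $1/(\gamma(1+v))-1$. Its exact value is left open.
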